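# Exact Recovery of Non-Random Missing Time Series Without Wrap-Around: Tapered Delay Embedding and the Limit of Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal isometric delay-embedding transform of Shu, Li, Jin and Zhou joins the end of a record to its beginning. As a result, its recovery guarantee applies only to series whose frequencies lie on the discrete Fourier grid. We ask what it costs to remove this wrap-around, and we answer for all convex regularizers at once. On the grid, a convex program recovers a length-$t$ series with $r$ frequencies whenever fewer than $t/(2r)$ samples are missing. Off the grid, we prove that the best convex regularizer tolerates $\Theta\big(t/(r\sqrt{\log r})\big)$ arbitrarily placed missing samples, although order $t/r$ still leaves the series identifiable. The optimal rate is attained by the tensor nuclear norm of an explicit tapered delay embedding. The guarantee covers multidimensional series, polynomial trends and noise, and it needs neither incoherence nor frequency separation. More generally, a single square-summability condition describes, up to a constant factor, every recovery profile that a convex regularizer can have.

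## 1. Introduction

Sensor outages remove whole stretches of a time series, and forecasting amounts to restoring a stretch at its end. Guarantees based on random sampling do not cover such patterns. Shu, Li, Jin and Zhou [1] treat them with the *temporal isometric delay-embedding transform* (TIDT). Their LRTC-TIDT model minimizes the tensor nuclear norm of the embedded series, and it is exact for every pattern that leaves enough samples in each temporal fibre. Convolution nuclear norm minimization (CNNM) [2] and its inductive version [3] have guarantees of the same kind.

These embeddings are circular. A circular embedding is rank deficient only when each frequency completes a whole number of cycles in the record. One sinusoid off this grid, with one sample missing, can already defeat LRTC-TIDT (Proposition 3.1). Mirror extension is proposed in [1] to reduce the boundary mismatch, and a reflective embedding is analysed under random sampling in [4].

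The ordinary Hankel embedding has low rank at every frequency. It has been studied under random sampling [5], for closely spaced frequencies [6], and for forecasting a single exponential or sufficiently damped sums [7, 8]. For arbitrary patterns one can apply general deterministic bounds for incoherent matrices [9, 10]. These allow a number of missing samples inversely proportional to the largest leverage score. For a polynomial trend of rank $r\le\sqrt t$, that score has order $r^2/t$, so this route gives at best order $t/r^2$ uniformly over signals.

This leads to our question. *If the wrap-around is removed, how many arbitrarily placed missing samples can a convex model still restore?* Table 1 compares the answer with earlier guarantees.

**Table 1.** Guarantees for arbitrary patterns, up to constant factors. Here $k$ is the window length, $\mu$ an incoherence parameter, and $r_\Sigma$ the rank summed over spatial frequencies. For a univariate series $r_\Sigma=r$.

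| Model | Frequencies | Incoherence assumed | Missing samples per fibre |
|---|---|---|---|
| Fourier $\ell_1$ [11], univariate | on the grid | no | $t/r$ |
| CNNM [2], univariate | on the grid | yes | $k/(\mu r)$ |
| LRTC-TIDT [1] | on the grid | yes | $k/(\mu r r_\Sigma)$ |
| Hankel via [9, 10], univariate | arbitrary | yes | $t/(\mu r)$ |
| Tapered embedding (this paper) | arbitrary | no | $t/(r_\Sigma\sqrt{\log 2r})$, optimal |

Our contributions are the following.

- We construct a taper under which every sum of $r$ undamped exponentials has leverage $O(r\sqrt{\log 2r}/t)$ at every time. This gives exact and stable recovery under arbitrary patterns.
- We prove that no convex regularizer does better, even against a single missing segment. Off the grid, convex recovery therefore falls short of identifiability by a factor of order $\sqrt{\log r}$.
- We determine which guarantees one regularizer can give for all $r$ simultaneously, and hence the additional cost of not knowing the rank.

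Leverage scores of exponential sums have been bounded for uniform, Gaussian and Laplace weights [12, 13], and outside the observed interval [14]. Here the weight is designed to minimize the largest score. The polynomial case belongs to the theory of exponential weights [15], which guided our choice of taper. Optimization over all convex regularizers is studied for other models and criteria in [16]. We know of no earlier result that gives either side of our threshold.

Section 2 fixes notation and Section 3 introduces the model. Section 4 states the recovery theory. Section 5 gives an algorithm, Section 6 discusses the scope of the results, and Section 7 concludes. The main proofs are in the appendices.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $[t]=\{1,\dots,t\}$ and $y_+=\max(y,0)$.

### 2.1. Tensor Algebraic Framework

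A multidimensional time series is a tensor $\mathcal M\in\mathbb R^{t\times n_1\times\cdots\times n_p}$. We regard its spatial index as an element $u$ of $\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_p}$ and put $n=n_1\cdots n_p$.

For $\mathcal Z\in\mathbb R^{k\times k'\times n_1\times\cdots\times n_p}$, let $\hat Z_\nu$ be the $n$ face slices obtained by the discrete Fourier transform (DFT) in $u$. The tensor nuclear norm [17] is
$$\|\mathcal Z\|_\circledast=\frac1n\sum_\nu\|\hat Z_\nu\|_*.$$
The block circulant matrix $\operatorname{bcirc}(\mathcal Z)$ has the entry $\mathcal Z(a,b,u-u')$ in row $(a,u)$ and column $(b,u')$. The unitary DFT in $u$ and $u'$ turns it into the block diagonal matrix with blocks $\hat Z_\nu$. Hence its nuclear norm is $n\|\mathcal Z\|_\circledast$ and its Frobenius norm is $\sqrt n\|\mathcal Z\|_F$.

### 2.2. Series of Finite Order

**Definition 2.1 (Order).** Let $\mathcal E_r$ be the set of sequences
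$$f(s)=\sum_jP_j(s)e^{i\omega_js},\qquad\omega_j\in\mathbb R,\qquad\sum_j(\deg P_j+1)\le r,$$
where the $P_j$ are complex polynomials. The *order* of a vector in $\mathbb C^t$ is the least $r$ for which it is the restriction of a member of $\mathcal E_r$.

The spatial DFT of $\mathcal M$ consists of $n$ univariate series. If their orders are $r_\nu$, then $\mathcal M$ has *order* $r=\max_\nu r_\nu$ and *total order* $r_\Sigma=\sum_\nu r_\nu$.

These two numbers take the place of the t-SVD rank and the multi-rank sum in [1].

### 2.3. Non-Random Missing Time Series Recovery

Given a sampling set $\Omega$ and a regularizer $\mathcal R$ chosen independently of $\Omega$, consider
$$\min_{\mathcal X}\ \mathcal R(\mathcal X)\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M).\tag{2.1}$$
We say that $\mathcal R$ *recovers* $\mathcal M$ if $\mathcal M$ is the unique minimizer.

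If the worst temporal fibre misses $h$ samples, the *minimum temporal sampling rate* [1] is $\rho(\Omega)=1-h/t$. We call $\Omega$ *synchronous* if all fibres miss the same times, as in a full outage or in forecasting.

For univariate series there are three classical benchmarks.

1. If $(2r+1)(h+1)\le t+1$, some $2r$ consecutive samples are observed. They determine any series of order at most $r$, and Prony's method computes it.
2. No method tolerates $h\ge\lceil t/r\rceil$, because the indicator of a residue class modulo $r$ can then be erased entirely.
3. For $r$ frequencies in $\frac{2\pi}t\mathbb Z$, the $\ell_1$ norm of the DFT succeeds whenever $2rh<t$ [11].

## 3. Methodology

### 3.1. The Effect of Wrap-Around

The TIDT is
$$\mathcal H_k(\mathcal X)(a,b,u)=k^{-1/2}\mathcal X(a+b-1\bmod t,\,u),\qquad a\in[t],\ b\in[k].$$
Theorem 4.1 of [1] asserts exact recovery when $h<k/(2\mu r(r_s+1))$. Here $r$, $r_s$ and $\mu\ge1$ are the t-SVD rank, multi-rank sum and incoherence of $\mathcal H_k(\mathcal M)$. For $h\ge1$ this condition forces $r<k$.

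**Proposition 3.1.**

(a) If $x\in\mathbb C^t$ and $\mathcal H_k(x)$ has rank $r<k$, then $x$ is a sum of $r$ exponentials with frequencies in $\frac{2\pi}t\mathbb Z$.

(b) Let $k<t$ and $x(s)=\cos(\omega s+\theta)$ with $\omega\in(0,\pi)\setminus\frac{2\pi}t\mathbb Z$. There is a single sample whose removal leaves $x$ not a minimizer of LRTC-TIDT.

*Proof.* See Appendix A. ∎

### 3.2. Tapered Delay-Embedding Transform

The wrap-around protects the ends of the record by giving them artificial neighbours. We instead give them small weights.

**Definition 3.2 (Taper).** A *scale distribution* is a nonincreasing sequence $\alpha=(\alpha_j)_{j\ge0}$ with $\sum_j\alpha_j=1$ and $\alpha_j\ge2^{-j}/3$. Put
$$\Phi(\eta)=\frac{|\eta|}2+\frac12\sum_{j\ge0}\alpha_j\Big(\sqrt{\eta^2+16^j}-4^j\Big).$$
The *taper of length $k$* is
$$w^{(k)}_s=\left(\int_{\mathbb R}\exp\Big(-\frac{2s-k-1}{k}\,\eta-\Phi(\eta)\Big)\,d\eta\right)^{-1}.\tag{3.1}$$

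We have $\Phi(\eta)/|\eta|\to1$ as $|\eta|\to\infty$. So, for integer $s$, the integral is finite exactly when $s\in[k]$.

**Definition 3.3 (Tapered delay embedding).** Let $k=\lceil t/2\rceil$ and $k'=t+1-k$. Define
$$\mathcal T(\mathcal X)(a,b,u)=\sqrt{w^{(k)}_aw^{(k')}_b}\;\mathcal X(a+b-1,u),\qquad a\in[k],\ b\in[k'].$$

No index wraps around. The map $\mathcal T$ is an isometry from the weighted norm
$$\|\mathcal X\|_w^2=\sum_{s,u}W_s\,\mathcal X(s,u)^2,\qquad W_s=\sum_{a+b-1=s}w_a^{(k)}w_b^{(k')}>0,$$
to the Frobenius norm. One-sided exponential weights were used for Hankel forecasting in [8]. Our taper has to protect all positions at once.

### 3.3. The Tapered Model

The noiseless model is
$$\min_{\mathcal X}\ \|\mathcal T(\mathcal X)\|_\circledast\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M).\tag{3.2}$$
For noisy observations $\mathcal Y$ we use
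$$\min_{\mathcal X}\ \|\mathcal T(\mathcal X)\|_\circledast\quad\text{s.t.}\quad\|\mathcal P_\Omega(\mathcal X-\mathcal Y)\|_w\le\delta.\tag{3.3}$$

## 4. Recovery Theory

### 4.1. Recovery Profiles

**Definition 4.1.** Let $\mathcal R:\mathbb R^t\to\mathbb R$ be convex and let $r\ge1$.

- $h_{\mathcal R}(r)$ is the largest integer $h$ such that $\mathcal R$ recovers every real series of order at most $r$ from every pattern with at most $h$ missing samples.
- $g_{\mathcal R}(r)$ is defined in the same way, using only patterns whose missing samples are consecutive.

Thus $h_{\mathcal R}\le g_{\mathcal R}<t$. The *cost* of a nonnegative sequence $h=(h(r))_{r\ge1}$ is
$$\operatorname{cost}(h)=\sum_{j\ge0}\ \sup_{r\ge2^j}\Big(\frac{r\,h(r)}t\Big)^2.$$

The on-grid profile $h(r)\approx t/(2r)$ has cost of order $\log t$.

### 4.2. Incoherence of the Tapered Tensor

For the tapered embedding, incoherence can be proved and need not be assumed.

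**Theorem 4.2.** Let $\alpha$ be a scale distribution, $k\ge1$, $J\ge0$ and $1\le r<2^{J+1}$. For every $f\in\mathcal E_r$ and $s\in[k]$,
$$w^{(k)}_s|f(s)|^2\le\frac{Cr}{k\sqrt{\alpha_J}}\sum_{s'=1}^kw^{(k)}_{s'}|f(s')|^2.$$

*Proof.* See Appendix B. ∎

### 4.3. Main Results

**Theorem 4.3 (Exact recovery).** Let $\mathcal M$ have order at most $r$ and total order at most $r_\Sigma$, where $r,r_\Sigma\ge1$. Put $J=\lfloor\log_2r\rfloor$. If
$$\rho(\Omega)\ge1-\frac{c\sqrt{\alpha_J}}{r_\Sigma},\tag{4.1}$$
then $\mathcal M$ is the unique solution of (3.2). For synchronous $\Omega$, one may replace $r_\Sigma$ by $r$ in (4.1).

In particular, forecasts are exact up to the horizon $ct\sqrt{\alpha_J}/r$, whatever the number of fibres.

**Theorem 4.4 (Stable recovery).** Assume the hypotheses of Theorem 4.3 and $\|\mathcal P_\Omega(\mathcal M-\mathcal Y)\|_w\le\delta$. Every solution $\hat{\mathcal M}$ of (3.3) satisfies
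$$\|\hat{\mathcal M}-\mathcal M\|_w\le(2+6\sqrt{nt})\,\delta.$$

*Proof.* Both theorems are proved in Appendix C. ∎

The next theorem shows that tapered embeddings match every convex regularizer up to a constant factor.

**Theorem 4.5 (Profiles of convex recovery).** For every $t$ the following hold.

(a) Every convex $\mathcal R:\mathbb R^t\to\mathbb R$ satisfies $\operatorname{cost}(h_{\mathcal R})\le\operatorname{cost}(g_{\mathcal R})\le C$.

(b) If a sequence $h$ of nonnegative integers satisfies $\operatorname{cost}(h)\le c$, then for some scale distribution the regularizer $\mathcal R=\|\mathcal T(\cdot)\|_*$ satisfies $h_{\mathcal R}(r)\ge h(r)$ for all $r$.

*Proof.* See Appendix D. ∎

The informal reason for the square is as follows. A taper has to pass through every dyadic rate of decay, and $\alpha_j$ measures the share of the record spent at the $j$th rate. Where this share is small, the taper acts like an edge, and polynomials concentrate more sharply there by a factor $\alpha_j^{-1/2}$. Multiplication by a periodic pulse train passes this gain on to every higher order. The shares sum to one, so one of the first $\log r$ shares is at most about $1/\log r$.

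**Corollary 4.6 (Sharp threshold).** For all $t,r\ge1$,
$$\Big\lfloor\frac{ct}{r\sqrt{\log2r}}\Big\rfloor\le\max_{\mathcal R\text{ convex}}h_{\mathcal R}(r)\le\max_{\mathcal R\text{ convex}}g_{\mathcal R}(r)\le\frac{Ct}{r\sqrt{\log2r}}.$$

*Proof.* Let $J=\lfloor\log_2r\rfloor$. For the lower bound, apply Theorem 4.3 with
$$\alpha_j=\frac{2^{-j}}3+\frac{\mathbf 1[j\le J]}{3(J+1)}.\tag{4.2}$$
For the upper bound, each of the first $J+1$ terms of $\operatorname{cost}(g_{\mathcal R})$ is at least $(rg_{\mathcal R}(r)/t)^2$. ∎

Consequently, once $r\ge Ct/\sqrt{\log t}$, every convex regularizer fails on some series of order at most $r$ with just one missing sample. Prony's method restores one missing sample for all $r\le(t-1)/4$.

**Corollary 4.7 (Unknown order).** Let $\Gamma:\mathbb N\to[1,\infty)$ be nondecreasing. The following are equivalent.

1. There is $c_\Gamma>0$ such that, for every $t$, some convex $\mathcal R$ has $h_{\mathcal R}(r)\ge\lfloor c_\Gamma t/(r\Gamma(r))\rfloor$ for all $r$.
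2. $\sum_j\Gamma(2^j)^{-2}<\infty$.

*Proof.* The $j$th term in the cost of this profile is at most $c_\Gamma^2\Gamma(2^j)^{-2}$ and tends to that value as $t\to\infty$. Apply the two parts of Theorem 4.5. ∎

For example, a model that is not told $r$ can achieve the loss $\sqrt{\log r}\,\log\log r$, but cannot achieve $\sqrt{\log r\,\log\log r}$.

The dependence on the total order is also sharp.

**Proposition 4.8.** Let $d$ divide $n_1$ and put $r_\Sigma=dr$. Suppose that a convex $\mathcal R$ recovers every tensor of order at most $r$ and total order at most $r_\Sigma$, whenever each fibre misses at most $h$ samples. Then
$$h\le\frac{Ct}{r_\Sigma\sqrt{\log2r}}.$$
For $d=1$ it suffices to assume recovery under synchronous patterns.

*Proof.* For $x\in\mathbb R^t$ put $(Lx)(s,u)=x(s)\mathbf 1[s\equiv u_1\bmod d]$. The spatial DFT of $Lx$ has at most $d$ nonzero fibres, each a multiple of a modulation of $x$. So $Lx$ is in the stated class when $x$ has order at most $r$.

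Delete the entries with $s\equiv u_1\bmod d$ and $s$ in a given block of at most $dh$ consecutive times. Each fibre loses at most $h$ samples. Since $L$ is injective, $\mathcal R\circ L$ recovers $x$ with that block missing. Corollary 4.6 now bounds $dh$. ∎

## 5. Optimization Algorithm

The ADMM scheme of [1] carries over, because $\mathcal T^*\mathcal T$ is multiplication by $W_s$. For (3.2), fix a penalty $\tau>0$, keep the observed entries of $\mathcal X$ equal to the data, and iterate
$$\begin{aligned}
\mathcal Z&\leftarrow\operatorname{t-SVT}_{1/\tau}\big(\mathcal T(\mathcal X)-\mathcal N/\tau\big),\\
\mathcal X(s,u)&\leftarrow W_s^{-1}\,\big[\mathcal T^*(\mathcal Z+\mathcal N/\tau)\big](s,u)\qquad\text{for }(s,u)\notin\Omega,\\
\mathcal N&\leftarrow\mathcal N+\tau\big(\mathcal Z-\mathcal T(\mathcal X)\big).
\end{aligned}$$
Here t-SVT is tensor singular value thresholding [17]. One iteration takes $O(nt^3+t^2n\log n)$ operations. The taper is computed once, from the one-dimensional integrals (3.1).

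## 6. Discussion

The results are theoretical. We report no experiments, and the constants in our proofs are far from optimized.

**Scope of the lower bound.** Theorem 4.5(a) concerns a single program of the form (2.1). It does not cover regularizers chosen after seeing the pattern, or sequences of reweighted programs. The position of the bad segment depends on $\mathcal R$, so we do not claim optimality for forecasting alone. The bound does remain valid if only sums of pure sinusoids are to be recovered (Remark D.3).

**The weighted norm.** The weights $W_s$ are very small near the ends of the record, and some such loss is unavoidable. A Chebyshev polynomial of degree $r-1$ that is bounded by $1$ on the first $t-h$ samples can reach $\frac12(1+2\sqrt{h/t})^{r-1}$ at time $t$. At the horizon of Corollary 4.6, every estimator therefore amplifies uniformly bounded noise by a factor superpolynomial in $r$.

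**Damping.** Theorem 4.2 uses that the frequencies are real. Damped exponentials are not covered by the positive results.

## 7. Conclusion

The wrap-around in an isometric delay embedding can be removed, and the incoherence assumption with it. Relative to the optimal on-grid rate, the cost is a factor of order $\sqrt{\log r}$ in the number of missing samples. A tapered tensor nuclear norm achieves this, and no convex regularizer avoids it. Finding the best constants, and testing the tapers on measured data, remain open.

## Appendix A. Proof of Proposition 3.1

Write $x(s)=\sum_lc_lz_l^{s-1}$, where $z_l$ runs over the $t$th roots of unity. Then $\sqrt k\,\mathcal H_k(x)=F\operatorname{diag}(c)V^{\mathrm T}$, where $F$ is invertible and $V$ is a $k\times t$ Vandermonde matrix with distinct nodes. So the rank is $\min(k,\#\{l:c_l\ne0\})$, which proves (a).

In (b), summing two geometric series gives, for $z^t=1$,
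$$\sum_{s=1}^tx(s)z^{s-1}=\frac{a}{1-e^{i\omega}z}+\frac{\bar a}{1-e^{-i\omega}z}$$
with a constant $a\ne0$. This vanishes for at most one $z$, so $\mathcal H_k(x)$ has full column rank. The objective is therefore differentiable at $x$. It is positive there and homogeneous of degree one, so by Euler's identity some partial derivative is nonzero. Remove the corresponding sample. ∎

## Appendix B. Proof of Theorem 4.2

We construct a filter of small weighted norm that reproduces $f(s)$. Its transfer function has to interpolate prescribed values at the frequencies of $f$. We obtain it by the standard method of solving a $\bar\partial$ equation with a singular weight, as in [18], and use the following result.

**Hörmander's theorem** ([19, Theorem 2.2.1′], in one variable). *Let $\varphi$ be subharmonic on an open subset of $\mathbb C$, and suppose that $\Delta\varphi\ge\kappa$ as distributions, with $\kappa$ positive and continuous. For locally square integrable $v$, there is $u$ with $\bar\partial u=v$ and*
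$$\int|u|^2e^{-\varphi}\le4\int\frac{|v|^2}\kappa e^{-\varphi},$$
*provided that the right side is finite.*

We work on the cylinder of points $\zeta=\xi+i\eta$, with $\xi\in\mathbb T=\mathbb R/2\pi k\mathbb Z$ and $\eta\in\mathbb R$. The theorem holds there too: substitute $z=e^{i\zeta/k}$ and add the harmonic function $\log|z|^2$ to $\varphi$. We write $w_s=w_s^{(k)}$.

**Step 1: parameters.** We have $\Phi''=\delta_0+\kappa$, where
$$\kappa(\eta)=\frac12\sum_j\alpha_j16^j(\eta^2+16^j)^{-3/2}.$$
Let $1\le R\le4^J$ and $|\eta|\le R$. Take the least $j\ge0$ with $4^j\ge R$. Then $j\le J$, $4^j<4R$ and $\kappa(\eta)\ge2^{-5/2}\alpha_j4^{-j}$. Also $\alpha_j\ge\max(\alpha_J,1/(12R))$. Hence
$$\kappa(\eta)\ge\frac{\alpha_J}{23R}\qquad\text{and}\qquad\kappa(\eta)\ge\frac1{276R^2}.\tag{B.1}$$

Put $A=C_0/\sqrt{\alpha_J}$, where the absolute constant $C_0\ge2$ is fixed in Step 3. Then
$$2Ar\le4\sqrt3\,C_02^{3J/2}\le4^J$$
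for all $J$ at least some absolute $J_0$. Replacing a smaller $J$ by $J_0$ changes only the constant in the theorem, so we assume $J\ge J_0$. We also assume $Ar\le k$, since the theorem is trivial otherwise.

**Step 2: crowded frequencies.** Let $\lambda_1,\dots,\lambda_r\in\mathbb T$ list the points $k\omega_j$, each repeated $\deg P_j+1$ times. Pad the list arbitrarily if it is shorter than $r$.

Let $E$ be the set of $\xi$ such that, for some integer $m\ge1$, the open arc of radius $Am$ about $\xi$ contains at least $m$ of the $\lambda_j$. This set is open. Each compact subset of $E$ has a finite cover by such arcs, and a minimal subcover covers no point more than twice. Therefore
$$|E|\le4Ar<2\pi k.\tag{B.2}$$

Put $D(\xi)=\operatorname{dist}(\xi,\mathbb T\setminus E)$ and $D_j=D(\lambda_j)$. Then $D(\xi)\le2Ar$ and $D_j\ge A$. In particular, the disc of radius $D_j$ about $\lambda_j$ embeds in the cylinder. Let $B_j$ be the closed disc of radius $D_j/2$ about $\lambda_j$.

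Suppose that $\zeta\in B_j$, and write $D=D(\xi)$. Since $|D-D_j|\le D_j/2$,
$$\tfrac23D\le D_j\le2D,\qquad|\eta|\le D,\qquad1\le D\le4^J.\tag{B.3}$$
Let $\xi_0$ be a point of $\mathbb T\setminus E$ nearest to $\xi$. Every $\lambda_j$ with $\zeta\in B_j$ lies within $2D$ of $\xi_0$. As $\xi_0\notin E$, it follows that
$$\#\{j:\zeta\in B_j\}\le2D/A.\tag{B.4}$$

**Step 3: a singular weight.** For $b>0$ define, on $\mathbb C$,
$$\psi_b(\zeta)=\log\frac{\xi^2+\eta^2}{\xi^2+(|\eta|+b)^2}\le0.$$
Let $\sigma$ be length measure on the line $\eta=0$. Direct calculation gives
$$\Delta\psi_b=4\pi\delta_0-\frac{4b}{\xi^2+b^2}\,\sigma,\qquad|\psi_b|\le\frac{2b}{|\zeta|},\qquad|\nabla\psi_b|\le\frac{2b}{|\zeta|^2}\quad\text{a.e.}$$
Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Set
$$\Psi(\zeta)=\sum_{j=1}^r\theta\big(|\zeta-\lambda_j|/D_j\big)\,\psi_{b_j}(\zeta-\lambda_j),\qquad b_j=\frac{12D_j}A.$$
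The product rule gives
$$\Delta\Psi\ge-\sum_j\mathbf 1_{B_j}\Big(\frac4{b_j}\,\sigma+C_1\frac{b_j}{D_j^3}\Big),$$
where $C_1$ depends only on $\theta$. By (B.3) and (B.4), at each point of $\bigcup_jB_j$,
$$\sum_j\mathbf 1_{B_j}\frac4{b_j}\le1,\qquad\sum_j\mathbf 1_{B_j}C_1\frac{b_j}{D_j^3}\le\frac{54C_1}{A^2D}.$$
Choose $C_0=\max(2,50\sqrt{C_1})$. The last bound is then at most $\alpha_J/(46D)$, which is at most $\kappa(\eta)/2$ by (B.1).

Put $\varphi_0=\Phi(\eta)-(1+1/k)\eta$. Since $\Delta\varphi_0=\sigma+\kappa$, the function $\varphi_0+\Psi$ is subharmonic, with
$$\Delta(\varphi_0+\Psi)\ge\kappa/2.\tag{B.5}$$

**Step 4: the filter.** Let $e_s(\zeta)=e^{is\zeta/k}$. By (3.1), $\int_{\mathbb R}|e_s|^2e^{-\varphi_0}d\eta=1/w_s$. Define the Lipschitz cutoff
$$\chi(\zeta)=\max_j\ \min\big\{1,\ (2-2|\zeta-\lambda_j|/D_j)_+\big\}.$$
It equals $1$ on every $B_j$ and vanishes unless $\xi\in E$.

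At almost every point where $\bar\partial\chi\ne0$, we have $\Psi=0$ and $|\bar\partial\chi|=1/D_j$ for some $j$ with $|\eta|\le D_j$. So $|\bar\partial\chi|^2\le276\kappa$ by (B.1). Hörmander's theorem and (B.5) give $u$ with
$$\bar\partial u=e_s\bar\partial\chi,\qquad\int|u|^2e^{-\varphi_0-\Psi}\le\frac{C|E|}{w_s}.\tag{B.6}$$

The function $Q=\chi e_s-u$ is holomorphic on the cylinder, so it has an expansion $Q=\sum_{s'\in\mathbb Z}q_{s'}e_{s'}$. Since $\Psi\le0$, Parseval's identity in $\xi$ gives
$$2\pi k\sum_{s'}\frac{|q_{s'}|^2}{w_{s'}}=\int|Q|^2e^{-\varphi_0}\le\frac{C|E|}{w_s}.\tag{B.7}$$
Here $1/w_{s'}=\infty$ for $s'\notin[k]$, so those coefficients vanish.

Suppose that a point $\lambda$ occurs $m$ times in our list. Near $\lambda$, the function $u=e_s-Q$ is holomorphic and $e^{-\Psi}$ is comparable to $|\zeta-\lambda|^{-2m}$. By (B.6), $e_s-Q$ vanishes to order at least $m$ at $\lambda$. Taking derivatives,
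$$s^le^{is\lambda/k}=\sum_{s'=1}^kq_{s'}(s')^le^{is'\lambda/k},\qquad0\le l<m.$$
Hence $f(s)=\sum_{s'}q_{s'}f(s')$. The Cauchy–Schwarz inequality, (B.7) and (B.2) complete the proof. ∎

## Appendix C. Proof of Theorems 4.3 and 4.4

The following lemma is a form of the rank–sparsity argument in [9, 10]. The passage to noise follows [20].

**Lemma C.1.** Let $Y=U\Sigma V^*$ be a compact SVD, and suppose that the diagonal entries of $P=UU^*$ and $P'=VV^*$ are at most $\ell$. Let $Z$ have at most $m$ nonzero entries in each row and column. If $\ell m\le1/5$, then
$$\|Y+Z\|_*\ge\|Y\|_*+\tfrac13\|Z\|_F.$$

*Proof.* Use the real trace inner product, let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm, and put $X^\perp=(I-P)X(I-P')$. All entries of $P$, $P'$ and $UV^*$ have modulus at most $\ell$.

The entrywise sign matrix $S$ of $Z$ has spectral norm at most $m$. So each entry of $S-S^\perp=PS+SP'-PSP'$ has modulus at most $3\ell m$. Therefore
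$$\|Z\|_1=\langle S-S^\perp,Z\rangle+\langle S,Z^\perp\rangle\le\tfrac35\|Z\|_1+m\|Z^\perp\|_*.$$
It follows that $|\langle UV^*,Z\rangle|\le\ell\|Z\|_1\le\frac12\|Z^\perp\|_*$. The subgradient inequality now gives
$$\|Y+Z\|_*-\|Y\|_*\ge\langle UV^*,Z\rangle+\|Z^\perp\|_*\ge\tfrac12\|Z^\perp\|_F.$$

Each column $z$ of $Z$ satisfies $\|Pz\|_2^2\le\ell\|z\|_1^2\le\frac15\|z\|_2^2$, and the same holds for rows with $P'$. Thus $\|Z^\perp\|_F^2\ge\frac35\|Z\|_F^2$. Finally, $\frac12\sqrt{3/5}>\frac13$. ∎

We apply the lemma to $Y=\operatorname{bcirc}(\mathcal T(\mathcal M))$. Linear combinations of shifts of a member of $\mathcal E_{r_\nu}$ lie in $\mathcal E_{r_\nu}$. So the column space of the $\nu$th Fourier slice consists of vectors $\big(\sqrt{w^{(k)}_a}f(a)\big)_a$ with $f\in\mathcal E_{r_\nu}$. By Theorem 4.2, the projection $P_\nu$ onto this space has diagonal entries at most $Cr_\nu/(t\sqrt{\alpha_J})$. The same holds for the row space.

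The diagonal entries of $P$ are $\frac1n\sum_\nu(P_\nu)_{aa}$, and likewise for $P'$. Hence we may take
$$\ell=\frac{Cr_\Sigma}{nt\sqrt{\alpha_J}}.$$

Let $\mathcal D=\hat{\mathcal M}-\mathcal M$. Let $Z_0$ and $Z_1$ be the images of $\mathcal P_\Omega\mathcal D$ and $\mathcal D-\mathcal P_\Omega\mathcal D$ under $\operatorname{bcirc}\circ\,\mathcal T$. Each row and column of a lifted matrix uses each tensor entry at most once. So $Z_1$ has at most $m=nt(1-\rho(\Omega))$ nonzero entries per row and column, and (4.1) gives $\ell m\le1/5$.

For synchronous $\Omega$, use the block diagonal forms of these matrices instead. Then $\ell=Cr/(t\sqrt{\alpha_J})$ and $m=t(1-\rho(\Omega))$, and again $\ell m\le1/5$.

In both cases, optimality of $\hat{\mathcal M}$ and Lemma C.1 give
$$\|Y\|_*\ge\|Y+Z_0+Z_1\|_*\ge\|Y\|_*+\tfrac13\|Z_1\|_F-\sqrt{nt}\,\|Z_0\|_F.$$
Since $\|Z_0\|_F\le2\sqrt n\,\delta$,
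$$\sqrt n\,\|\mathcal D\|_w\le\|Z_0\|_F+\|Z_1\|_F\le(1+3\sqrt{nt})\,2\sqrt n\,\delta.$$
This is Theorem 4.4, and the case $\delta=0$ is Theorem 4.3. ∎

## Appendix D. Proof of Theorem 4.5

### D.1. Proof of Part (b)

Let $c_*$ be the constant in (4.1), and suppose that $\operatorname{cost}(h)\le c_*^2/3$. Let $s_j$ be the $j$th term of the cost, and take $\alpha_j$ proportional to $3s_j/c_*^2+2^{-j}$. These numbers are nonincreasing and their sum is at most $3$. So $\alpha$ is a scale distribution, and $\alpha_j\ge s_j/c_*^2$.

For $J=\lfloor\log_2r\rfloor$ we obtain $h(r)/t\le\sqrt{s_J}/r\le c_*\sqrt{\alpha_J}/r$. Theorem 4.3 applies. ∎

### D.2. Reduction of Part (a) to an Invariant Norm

Write $g=g_{\mathcal R}$. We may assume $g(1)\ge1$, since otherwise $g$ vanishes. Place the sample $s$ at $x=s/t\in(0,1]$, and identify a function of $x$ with its vector of samples.

**Lemma D.1.** There is a norm $N$ on $\mathbb C^t$ with $N(1)=1$ and the following properties.

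(i) If $\psi(x)=\int e^{i\omega x}d\mu(\omega)$ on the support of $v$, then $N(\psi v)\le\|\mu\|N(v)$, where $\|\mu\|$ is the total variation.

(ii) If $v$ has order at most $r/2$ and $z$ is supported on at most $g(r)$ consecutive samples, then $N(v)\le N(v+z)$.

(iii) The function $\beta(\eta)=\eta^{-1}\log N(e^{\eta x})$ is nondecreasing on $(0,\infty)$ and takes values in $[0,1]$.

*Proof.* Let
$$B=\big\{v\in\mathbb C^t:\ \mathcal R\big(\operatorname{Re}(e^{i\theta}e^{i\omega x}v)\big)\le\mathcal R(0)+1\ \text{ for all }\theta,\omega\in\mathbb R\big\}.$$
This is a closed convex neighbourhood of $0$, invariant under multiplication by $e^{i\theta}e^{i\omega x}$. Its gauge $N$ is an invariant seminorm, and averaging gives (i).

Let $\mathbf e_s$ be the $s$th coordinate vector. The zero series is recovered when any one sample is missing, so $\mathcal R(\mathbf e_s)>\mathcal R(0)$. By convexity, large multiples of $\mathbf e_s$ lie outside $B$, so $N(\mathbf e_s)>0$. Expanding $\mathbf e_s$ in the DFT basis and using (i) gives $N(v)\ge|v_s|N(\mathbf e_s)$. Thus $N$ is a norm.

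In (ii), the series $\operatorname{Re}(e^{i\theta}e^{i\omega x}v)$ has order at most $r$. Hence $v+z\in B$ implies $v\in B$. The same holds for all positive multiples of the pair $(v,z)$, which proves (ii). Now rescale $N$ so that $N(1)=1$.

The function $\zeta\mapsto\log N(e^{\zeta x})$ is subharmonic, and by (i) it depends only on $\operatorname{Re}\zeta$. So it is convex on the real line, where it vanishes at $0$. Its chord slopes $\beta(\eta)$, $\eta\ne0$, are therefore nondecreasing. By equivalence of norms, they tend to $1/t$ as $\eta\to-\infty$ and to $1$ as $\eta\to\infty$. ∎

### D.3. Each Scale Forces an Increase of $\beta$

**Lemma D.2.** There are absolute constants $\varepsilon\in(0,1)$ and $r_0$ with the following property. If
$$r\ge r_0,\qquad r^{-1/8}\le\gamma\le\min\{1,\ rg(r)/t\},\qquad\sqrt r\le\eta\le r,$$
then $\beta(8\eta)-\beta(\eta)>\varepsilon\gamma^2$.

*Proof.* Put $d=\varepsilon\gamma^2$, and suppose that $\beta(8\eta)\le\beta(\eta)+d$. We construct a series that violates Lemma D.1(ii).

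We shall fix an absolute constant $K\ge4$, then $\varepsilon$, and then $r_0$. Put
$$\omega=\frac\eta K,\qquad M=\Big\lceil\frac{K^2r}{\gamma\eta}\Big\rceil,\qquad\sigma=M\omega,\qquad\ell=\frac1{20\sigma}.$$
Then $K\eta\le Kr/\gamma\le\sigma\le2Kr/\gamma$. Both $1/\ell$ and $1/d$ are bounded by fixed powers of $r$ for large $r$, whereas $\eta d\ge\varepsilon r^{1/4}$. So $e^{\eta d}$ exceeds any fixed power of $r$, $1/\ell$ and $1/d$ once $r_0$ is large enough.

**Step 1: local weights.** Let $a$ range over $\ell\mathbb Z\cap[0,1+\ell)$, a set of at most $2/\ell$ points. The hat functions $\phi_a(x)=(1-|x-a|/\ell)_+$ sum to $1$ on $[0,1]$. Each is the Fourier transform of a measure of total variation one. Hence
$$\max_aN(v\phi_a)\le N(v)\le\sum_aN(v\phi_a),\qquad m_a:=N(\phi_a)\le1.$$
For every continuously differentiable $\psi$,
$$\big|N(\psi\phi_a)-|\psi(a)|\,m_a\big|\le3\ell\,m_a\sup_{|x-a|\le\ell}|\psi'(x)|.\tag{D.1}$$
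To see this, extend $\psi-\psi(a)$ from $[a-\ell,a+\ell]$ by reflection to a $4\ell$-periodic function. By Cauchy–Schwarz and Parseval, the absolute sum of its Fourier coefficients is at most $(1+2/\sqrt3)\,\ell\sup|\psi'|$. Now apply Lemma D.1(i).

For $0\le\tau\le8\eta$, inequality (D.1) gives
$$\tfrac12\max_am_ae^{\tau a}\le N(e^{\tau x})\le\frac3\ell\max_am_ae^{\tau a}.$$
Let $a_*$ maximize $m_ae^{\eta a}$, and write $m_*=m_{a_*}$ and $b=\beta(\eta)$. Taking $\tau=\eta$ and $\tau=8\eta$, we obtain for large $r$
$$m_*e^{\eta(a_*-b)}\ge e^{-\eta d},\qquad m_ae^{8\eta(a-b)}\le e^{9\eta d}\quad\text{for all }a.$$
The first inequality and $m_*\le1$ give $a_*-b\ge-d$. The two together, at $a=a_*$, give $a_*-b\le2d$, and hence $m_*\ge e^{-3\eta d}$. With $y_a=a-a_*$ we conclude that
$$m_a\le m_*e^{-\eta y_a},\qquad m_a\le m_*e^{20\eta d-8\eta(y_a)_+}.\tag{D.2}$$

**Step 2: a concentrated function.** In the variable $y=x-a_*$, define
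$$S(y)=\Big(\frac{\sin(\eta y/2)}{\eta y/2}\Big)^2,\qquad F(y)=\Big(\frac{\sin(M\omega y/2)}{M\sin(\omega y/2)}\Big)^2,$$
and put $f=e^{\eta y}S$ and $G=fF$. The Fejér kernel $F$ has $2M-1$ frequencies and period $\Pi=2\pi K/\eta$. Let $\langle y\rangle$ be the distance from $y$ to $\Pi\mathbb Z$.

We use the elementary bounds $0\le S,F\le1$, $|S'|\le\eta$, $|F'|\le\sigma$, and
$$S+\frac{|S'|}\eta\le\frac C{1+\eta^2y^2},\qquad F+\frac{|F'|}\sigma\le\frac C{1+\sigma^2\langle y\rangle^2}.$$
We have $G(0)=1$, and $|G'|\le2\sigma$ for $|y|\le\ell$. So (D.1) gives
$$N(G)\ge N(G\phi_{a_*})\ge m_*/2.\tag{D.3}$$
By (D.1) and the first bound in (D.2),
$$N(G\phi_a)\le\frac{Cm_*}{(1+\eta^2y_a^2)(1+\sigma^2\langle y_a\rangle^2)}.\tag{D.4}$$

Put $\varrho=\gamma/(4r)$, so that $\varrho\ge\ell$, and let
$$z=G\sum_{|y_a|<\varrho}\phi_a.$$
This function vanishes outside an open interval of length $\gamma/r\le g(r)/t$. It is therefore supported on at most $g(r)$ consecutive samples.

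To bound $N(G-z)$, sum (D.4) over $|y_a|\ge\varrho$, grouping the $y_a$ by the nearest multiple $j\Pi$. The points $y_a$ have spacing $1/(20\sigma)$. The group $j=0$ contributes at most $Cm_*/(\sigma\varrho)$, and $\sigma\varrho\ge K/4$. In a group $j\ne0$ we have $\eta|y_a|\ge\pi K|j|$, so that group contributes at most $Cm_*/(Kj)^2$.

The total is at most $Cm_*/K$, with $C$ independent of $K$ and $\varepsilon$. Fix $K$ so large that
$$N(G-z)\le m_*/8.\tag{D.5}$$

**Step 3: approximation by a series of low order.** We truncate a Chebyshev expansion, as in the usual low-degree approximation of the exponential [21]. Write $f(y)=\sum_{j\ge0}c_jT_j(1+y)$, and let $q$ be the partial sum of degree $L=\lceil26\eta\sqrt d\,\rceil$.

The function $f$ is entire, and $|f(\zeta)|\le e^{\eta(\operatorname{Re}\zeta+|\operatorname{Im}\zeta|)}$. On the ellipse $1+\zeta=\cosh(\vartheta+i\theta)$, $\theta\in\mathbb R$, we have
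$$\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\le\sqrt{\cosh2\vartheta}-1\le2(\cosh\vartheta-1).$$
Cauchy's estimate therefore gives, for every $\vartheta>0$,
$$|c_j|\le2\exp\big(2\eta(\cosh\vartheta-1)-j\vartheta\big).$$

For $|y|\le2$, define $\vartheta_y\ge0$ by $\cosh\vartheta_y=1+y_+$. Then $|T_j(1+y)|\le e^{j\vartheta_y}$ and $|T_j'(1+y)|\le j^2e^{j\vartheta_y}$. Take $\vartheta=\vartheta_y+\sqrt d$. By convexity of $\cosh$,
$$\cosh\vartheta-1\le\sinh^2\vartheta_y+\sinh^2\sqrt d\le4y_++2d.$$
Consequently, for $|y|\le2$,
$$|f-q|+|(f-q)'|\le4e^{8\eta y_++4\eta d}\sum_{j>L}j^2e^{-j\sqrt d}\le CL^2d^{-3/2}e^{8\eta y_+-22\eta d}.$$

Put $v=qF$. Apply (D.1) to $(f-q)F$, use the second bound in (D.2), and sum over $a$. For large $r$ this gives
$$N(G-v)\le C\ell^{-1}L^2d^{-3/2}e^{-2\eta d}\,m_*\le m_*/8.\tag{D.6}$$

**Step 4: the contradiction.** Choose $\varepsilon=(224K^2)^{-2}$. The order of $v$ is at most
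$$(L+1)(2M-1)\le28\eta\sqrt d\cdot\frac{4K^2r}{\gamma\eta}=112K^2\sqrt\varepsilon\,r=\frac r2.$$
By (D.3), (D.5) and (D.6),
$$N(v-z)\le\tfrac14m_*<\tfrac38m_*\le N(v).$$
This contradicts Lemma D.1(ii). ∎

### D.4. Summation over Scales

Let $r$ and $\gamma$ be as in Lemma D.2. Apply the lemma at $\eta=8^l\sqrt r$ for the integers $0\le l\le\frac16\log_2r$, and add the results. Since $\beta$ is nondecreasing,
$$\tfrac\varepsilon6\,\gamma^2\log_2r\le\beta(8r)-\beta(\sqrt r)\le1.$$

Put $\gamma_r=rg(r)/t$. If $\gamma_r\ge1$, we may take $\gamma=1$, which bounds $r$. After enlarging $r_0$, we thus have $\gamma_r<1$ for all $r\ge r_0$. Taking $\gamma=\gamma_r$ whenever $\gamma_r\ge r^{-1/8}$, we obtain for all $r\ge r_0$
$$\gamma_r^2\log_2r\le\frac6\varepsilon\big(\beta(8r)-\beta(\sqrt r)\big)+r^{-1/4}\log_2r.$$

Let $R_l=2^{2^l}$ and $U_l=\max\{\gamma_r:R_l\le r<R_{l+1}\}$. When $R_l\ge\max(r_0,8)$,
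$$2^lU_l^2\le\frac6\varepsilon\big(\beta(R_{l+2})-\beta(R_{l-1})\big)+2^{l+1}R_l^{-1/4}.$$
The differences of $\beta$ sum to at most $3$. The boundedly many remaining $l$ are controlled by $\gamma_r\le r$. Hence $\sum_{l\ge0}2^lU_l^2\le C$.

For $2^l\le j<2^{l+1}$, the $j$th term of $\operatorname{cost}(g)$ is at most $\sum_{l'\ge l}U_{l'}^2$. So the terms with $j\ge1$ sum to at most $2\sum_l2^lU_l^2$. The term $j=0$ is at most the larger of $1$ and the term $j=1$. This proves part (a). ∎

**Remark D.3.** The proof uses uniqueness only for the zero series. For all other series it uses only the inequality in Lemma D.1(ii), which is preserved under limits in $v$. Every vector of order $m$ is a limit of sums of $m$ pure exponentials with real frequencies, by divided differences in the frequency. Part (a) therefore also holds when polynomial factors are excluded from Definition 2.1.
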